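\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,url}

\DeclareMathOperator{\Grad}{grad}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\conv}{conv}
\newcommand{\bphi}{\boldsymbol{\varphi}}
\newcommand{\bF}{\widetilde{\boldsymbol{F}}}
\newcommand{\eps}{\varepsilon}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Degree Bounds for Certificates of Synchronization of Kuramoto Oscillators on Arcs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Synchronization of identical all-to-all coupled Kuramoto oscillators on a forward-invariant arc can be certified by a trigonometric polynomial that decreases along the phase-difference system. Tripathi et al.\ recently proposed to find it by semidefinite programming. We study the degree that such a certificate needs on a fixed closed arc of length at most $\pi/2$, in terms of a margin $\eps$ that vanishes when the arc contains a phase-locked state other than synchrony. For three or more oscillators and a fixed, sufficiently large number $L$ of harmonics ($61$ suffice for length $\pi/2$), we construct couplings with arbitrarily small phase lags for which the arc is invariant and synchronizing, $\eps\to0$, and every certificate has degree $\Omega(\eps^{-\gamma})$. Here $\gamma>0$ and $\gamma=1/2-O(L^{-1/2})$. This lower bound is exponential in the bit length of the coupling. For three oscillators, with $L$ fixed and the lags bounded away from $\pm\pi/2$, we prove that degree $O(\eps^{-1/2}\log(1/\eps))$ always suffices. Thus, for three oscillators, $1/2$ is the best exponent that is valid for every $L$.
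\end{abstract}

\section{Introduction}\label{sec:intro}

Populations of weakly coupled rhythmic units, from pacemaker cells to power generators, often settle into a common rhythm~\cite{dorfler}. The standard description of this effect is the Kuramoto model~\cite{kuramoto}, in which each unit is reduced to a phase. For identical oscillators with sinusoidal coupling, phases that start in an open half-circle remain in one and synchronize~\cite{dorfler}. When the coupling contains higher harmonics and phase lags, the arcs on which this happens depend on the coupling, and one would like a computer to find the proof.

Tripathi, Kudeyt, G\"ok\c{c}en, \c{S}ahin and Karabacak~\cite{source} proposed a method for this purpose. They show that short arcs are forward-invariant, and then use a semidefinite program (SDP) to search for a trigonometric polynomial $V$ that decreases along the phase-difference system. Their examples have three oscillators and use degree two. They also suggest that the method extends to any oscillator system for which invariance of an arc is known. The size of the SDP is governed by the degree of $V$, and no bound on this degree is given.

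For general polynomial vector fields, much is known about the analogous question. Exponential stability implies the existence of a polynomial Lyapunov function on bounded regions~\cite{peet}, of degree at most exponential in the ratio of a Lipschitz constant to the decay rate~\cite{peetpapa}. Zhao, Zhao and Gan~\cite{zzg} recently matched this bound by systems of dimension at least eight. In the plane, Ahmadi and Parrilo~\cite{ahmadi}, building on an example of Bacciotti and Rosier, showed that the degree is unbounded for asymptotically stable homogeneous cubic fields. Their compactness argument gives no rate. These examples do not settle the question for Kuramoto models, where the whole vector field is generated by one function of one variable and the linearization at synchrony is a negative multiple of the identity. The degree bounds of Zhao and Gan~\cite{zhaogan}, which also feature the exponent $1/2$, concern a different task, namely representing a \emph{given} positive polynomial by sums of squares.

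This work determines how far the method of~\cite{source} can be taken on closed arcs of length at most $\pi/2$. We measure the degree against a margin $\eps$, which is positive exactly when synchrony is the only phase-locked state on the arc. Theorem~\ref{thm:lower} shows that, already for three oscillators and a fixed large number $L$ of harmonics, degree $\Omega(\eps^{-\gamma})$ can be necessary on an invariant synchronizing arc, where $\gamma\to1/2$ as $L\to\infty$. The couplings belong to the class of~\cite{source}. The arcs are longer than those covered by the invariance criterion of that paper, so the result concerns the extension suggested there. Theorem~\ref{thm:upper} shows that for three oscillators the exponent cannot exceed $1/2$.

Three ideas are borrowed. As in~\cite{ahmadi}, the hard systems approach a limiting system with recurrent behavior. We design the coupling by prescribing its derivatives at the phase differences of a cluster state, as Orosz, Moehlis and Ashwin~\cite{orosz} do. The upper bound is a quantitative version of the construction of time functions from widened cone fields without closed curves~\cite{hawking,bernard}.

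Sect.~\ref{sec:notation} fixes the notation, and Sect.~\ref{sec:model} defines the model, its certificates and the margin. In Sect.~\ref{sec:planar}, we exhibit planar vector fields without zeros along which no trigonometric polynomial of low degree decreases. In Sect.~\ref{sec:lower}, we embed them in synchronizing Kuramoto models and obtain Theorem~\ref{thm:lower}. Theorem~\ref{thm:upper} is proved in Sect.~\ref{sec:upper}. Examples follow in Sect.~\ref{sec:example}, and Sect.~\ref{sec:conc} records what is left open.

\section{Notations and Definitions}\label{sec:notation}

We write $\mathbb T=\mathbb R/2\pi\mathbb Z$, $|\cdot|$ for the Euclidean norm, $B(z,\rho)$ for an open disc, and $\osc_I f=\max_I f-\min_I f$. Trigonometric polynomials are real-valued. One has \emph{degree at most $n$} if its degree in each variable is at most $n$, which reads $\mathbf{n_v}\le n\cdot\boldsymbol1$ in the notation of~\cite{source}. A dot over a function denotes its derivative along the flow. The letters $c,C$ stand for positive constants that may change from line to line.

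We will use two classical inequalities in the following form.

\begin{lemma}\label{lem:poly}
There is an absolute constant $C_0>1$ with the following property. If $f$ is a univariate trigonometric polynomial of degree at most $n$, where $n\ge1$, and $I$ is a compact interval of length $0<|I|\le1$, then
\begin{enumerate}[(i)]
\item $|f'|\le C_0\,n\,|I|^{-1}\osc_I f$ on the middle half of $I$;
\item $|f|\le C_0^{\,n}\max_I|f|$ on the concentric interval of length $3|I|$.
\end{enumerate}
The same holds for $t\mapsto f(\delta t)$ whenever $0<\delta\le1$.
\end{lemma}

\begin{proof}
Center $I$ at $0$. Separating the even and odd parts gives $f(t)=p(\sin\frac t2)+\cos\frac t2\;q(\sin\frac t2)$. Here $p,q$ are algebraic polynomials of degree at most $2n$, bounded by $2\max_I|f|$ on the image of $I$ under $\sin\frac t2$. Bernstein's inequality and Chebyshev's growth inequality~\cite[Sect.~5.1]{borwein}, applied to $p$ and $q$, give (i) and (ii), respectively. For (i), first subtract $f(0)$ from $f$. The last assertion follows by using the interval $\delta I$.
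\end{proof}

\section{Kuramoto Model and Certificates on Arcs}\label{sec:model}

After absorbing the positive coupling strength into $g$, the model of~\cite{source} is
\begin{equation}\label{eq:model}
\dot\theta_i=\omega+\sum_{j=1}^d g(\theta_j-\theta_i),\quad i=1,\dots,d,\qquad g(t)=\sum_{l=1}^L\alpha_l\sin(lt+\beta_l).
\end{equation}
For $0<\beta<\pi/2$, let $\mathcal G(L,\beta)$ be the set of such $g$ with $\alpha_l>0$ and $|\beta_l|\le\beta$ for all $l$. These couplings satisfy
\begin{equation}\label{eq:kappa}
g'(0)>0,\qquad \|g''\|_\infty\le\sum_l l^2\alpha_l\le\frac{L}{\cos\beta}\,g'(0).
\end{equation}
The differences $\varphi_i=\theta_i-\theta_d$ obey a system $\dot\bphi=\bF(\bphi)$ on $\mathbb T^{d-1}$. It is unchanged if $g$ is replaced by $h=g-g(0)$, and its linearization at the origin is $-d\,g'(0)$ times the identity.

Throughout, $0<a\le\pi/2$. The configurations lying on a closed arc of length $a$ correspond to the convex polytope
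\[
\mathcal H=\{\bphi\in\mathbb R^{d-1}\colon |\varphi_i|\le a,\ |\varphi_i-\varphi_j|\le a\ \text{ for all }i,j\}.
\]
We call the arc \emph{synchronizing} if $\mathcal H$ is forward-invariant and every solution in $\mathcal H$ tends to $\boldsymbol0$.

\begin{definition}\label{def:cert}
A \emph{certificate} is a trigonometric polynomial $V$ on $\mathbb T^{d-1}$ such that $\Grad V\cdot\bF<0$ on $\mathcal H\setminus\{\boldsymbol0\}$. The least degree of a certificate is denoted by $n_*(g)$, with $n_*(g)=\infty$ if there is none. The \emph{margin} of $g$ is
\[
\eps(g)=\frac1{g'(0)}\ \inf_{\bphi\in\mathcal H\setminus\{\boldsymbol0\}}\frac{|\bF(\bphi)|}{|\bphi|}.
\]
\end{definition}

The definition makes sense for every $g\in C^2(\mathbb T)$ with $g'(0)>0$. The linearization shows that $\eps(g)\le d$, and that $\eps(g)>0$ if and only if the origin is the only equilibrium in $\mathcal H$. If $\mathcal H$ is forward-invariant and a certificate exists, then the arc is synchronizing by LaSalle's principle~\cite[Lemma~1]{source}.

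\begin{remark}\label{rem:domain}
Definition~\ref{def:cert} asks only for the decrease condition of~\cite[Lemma~1]{source}. A lower bound on $n_*$ therefore applies to every SDP that enforces this condition, whatever multipliers it uses. The domain $\mathcal D_r$ used in~\cite[Theorem~2]{source}, as printed, constrains only the differences $\varphi_p-\varphi_q$ and so contains the invariant circle $\bphi=x\cdot\boldsymbol1$. On this circle $\dot x=h(-x)-(d-1)h(x)$, a periodic function with a simple zero at $0$ and hence with another zero. Strict decrease on all of $\mathcal D_r\setminus\{\boldsymbol0\}$ is thus impossible, and constraints on the $\varphi_p$ themselves must be added. This is why we work with $\mathcal H$.
\end{remark}

\section{A Planar Obstruction to Low Degree}\label{sec:planar}

Fix an integer $k\ge2$ and put $m=4k$. Constants in this section depend only on $k$. For $w\ge0$, define the vector field $Y_w=(P_w,Q_w)$ by
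\begin{equation}\label{eq:Y}
P_w(x,y)=x^2-w^2-(y+x)^m-(y-x)^m,\qquad Q_w(x,y)=\int_{y-x}^{y+x}(w+t^{2k})\,\mathrm dt.
\end{equation}
Since $P_w$ is even and $Q_w$ is odd in $x$, the field is \emph{reversible}: the reflection $x\mapsto-x$ sends orbits to orbits traversed backwards. We have $P_w\le-\frac34w^2$ for $|x|\le w/2$ and $|Q_w|\ge2w|x|\ge w^2$ otherwise, so
\begin{equation}\label{eq:Ymargin}
|Y_w|\ge\tfrac34w^2\quad\text{on }\mathbb R^2.
\end{equation}

For small $w>0$, the flow near the origin runs to the right, except in a vertical strip of width of order $w$. Orbits leave the strip on its right, travel around a large loop, and return to it from the left. A decreasing function must regain, across this thin strip, everything it loses along the loop. To make this precise, put
\[
\ell=\tfrac12w^{1/(2k)},\qquad s=w/\ell,\qquad G_y=[-3w,3w]\times\{y\},\qquad \mathcal Q=[-5,5]^2.
\]
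As $w\to0$, we have $w\log(1/w)=o(s)$ and $s=o(\ell)$.

\begin{lemma}\label{lem:orbits}
Let $w>0$ be sufficiently small, and let $X$ be a $C^1$ vector field with $|X-Y_w|\le w^2/4$ on $\mathcal Q$. Then every point $(x,y)$ with $3w\le|x|\le\ell$ and $|y|\le\ell/2$ lies on an orbit segment of $X$ in $\mathcal Q$ that begins and ends on $G_{y-s}$.
\end{lemma}

\begin{proof}
The reversed field $(X_1(-x,y),-X_2(-x,y))$ satisfies the same hypothesis, so it suffices to treat points with $x>0$.

\emph{Step 1: the square $|x|,|y|\le\ell$.} Here $|y\pm x|\le w^{1/(2k)}$, so $x^2-3w^2\le P_w\le x^2-w^2$ and $2w\le Q_w/x\le4w$. Consequently,
\[
X_1<0\ \text{ if }|x|\le\tfrac w2,\qquad X_1\ge\tfrac12x^2\ \text{ if }|x|\ge3w,\qquad w\le X_2/x\le5w\ \text{ if }|x|\ge\tfrac w2.
\]
In each of the two regions $3w\le|x|\le\ell$, orbits move to the right with slope at most $10w/|x|$ in absolute value. Their height changes there by $O(w\log(1/w))$. Within the square, the strip $w/2\le x\le3w$ is backward-invariant, and $\dot y\ge w^2/2$ in it. Similarly, the strip $-3w\le x\le-w/2$ is forward-invariant, and $\dot y\le-w^2/2$ in it.

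\emph{Step 2: a wedge.} Fix $x_*\in(0,1)$ so small that, on $W=\{0<|x|\le x_*,\ |y|\le2|x|\}$, we have $P_0\ge x^2/2$ and the slope $R=Q_0/P_0$ satisfies $|R|\le1/4$ and $|\partial_yR|\le1$. This is possible because $R=O(|x|^{2k-1})$ and $\partial_yR=O(|x|^{2k-2})$ there. On $W\cap\{|x|\ge\ell\}$, we have $X_1>0$ and $X_2/X_1=R+O(w/|x|)$.

For $|y_0|\le\ell$, the $Y_0$-orbit through $(\ell,y_0)$ is a graph $y=f(x)$ over $[\ell,x_*]$ with $|f(x)|\le\ell+(x-\ell)/4$. Its mirror image is also part of a $Y_0$-orbit. Suppose an $X$-orbit starts within $O(w\log(1/w))$ above or below the left end of one of these two graphs. By Gronwall's inequality in the variable $x$, it stays in $W$ and follows the entire graph with an error of the same order.

\emph{Step 3: the loop.} Consider the $Y_0$-orbit starting at $(x_*,y_1)$, where $|y_1|\le x_*$, for as long as $x>0$. Its height increases, and $x<1$ because $P_0(1,y)\le-1$. For $y\ge2$ and $0<x\le1$, we have $P_0\le-y^m$ and $0<Q_0\le2(y+1)^{2k}\le2y^m$, so the height never exceeds $4$. Since $P_0>0$ on $W$, the orbit can enter $\{x<x_*\}$ only above the height $2x_*$. If it stayed in $\{x>0\}$ forever, its limit set would be an invariant subset of $\{Q_0=0\}=\{x=0\}$ at positive height. This is impossible, as $P_0(0,y)=-2y^m<0$ there.

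The orbit therefore meets the line $x=0$ transversally. By reversibility, it continues to $(-x_*,y_1)$, where it is transversal to the line $x=-x_*$, and it stays in $[-1,1]\times[-1,4]$ on the way. The travel time is continuous in $y_1$, hence bounded. Since $X=Y_0+O(w)$ on $\mathcal Q$, Gronwall's inequality shows that the $X$-orbit from $(x_*,y_1)$ reaches a point $(-x_*,y_1+O(w))$ within $\mathcal Q$.

\emph{Step 4: conclusion.} Take $(x,y)$ as in the statement, with $x>0$. By Step~1, its backward orbit reaches the line $x=3w$ at height $y+o(s)$ and then descends in the right strip to $G_{y-s}$. By Steps~1--3, its forward orbit crosses the lines $x=\ell$, $x_*$, $-x_*$, $-\ell$ and arrives at $x=-3w$ at height $y+o(s)$. It then descends in the left strip to $G_{y-s}$.
\end{proof}

\begin{lemma}\label{lem:planar}
Let $w$ and $X$ be as in Lemma~\ref{lem:orbits}. Let $V(x,y)=f(\delta x,\delta y)$, where $0<\delta\le1$ and $f$ is a trigonometric polynomial of degree at most $n$. If $\Grad V\cdot X<0$ on $\mathcal Q$, then $n\ge c\,w^{-1+1/k}$.
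\end{lemma}

\begin{proof}
Put $J(y)=\osc_{G_y}V$ and let $|y|\le\ell/2$. By Lemma~\ref{lem:orbits}, each value $V(x,y)$ with $3w\le|x|\le\ell$ lies strictly between the minimum and the maximum of $V$ on $G_{y-s}$. Hence $J(y-s)>0$, and the oscillation of $V(\cdot,y)$ on $[-\ell,\ell]$ is at most $J(y-s)+J(y)$. Lemma~\ref{lem:poly}(i) gives
\[
J(y)\le3C_0\,ns\,\bigl(J(y-s)+J(y)\bigr).
\]
If $9C_0ns>1$, we are done, since $1/s\ge\ell/s=\frac14w^{-1+1/k}$. Otherwise,
\begin{equation}\label{eq:doubling}
J(y-s)\ge2J(y)\qquad\text{for all }|y|\le\ell/2.
\end{equation}
Let $y_*$ maximize $J$ on $[0,\ell/2]$, so that $J(y_*)\ge J(0)>0$. Applying Lemma~\ref{lem:poly}(ii) to each function $V(x,\cdot)-V(x',\cdot)$ with $|x|,|x'|\le3w$, we get $J\le C_0^{\,n}J(y_*)$ on $[-\ell/2,\ell]$. On the other hand, \eqref{eq:doubling} gives $J(y_*-js)\ge2^jJ(y_*)$ for $j=\lfloor\ell/(2s)\rfloor$. Thus $2^j\le C_0^{\,n}$, and $n\ge c\,\ell/s$.
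\end{proof}

\section{Synchronizing Arcs without Certificates of Low Degree}\label{sec:lower}

Fix $d\ge3$, $a$ and $\beta$. Put $\nu=d-2$, and let $\mu$ be the least positive integer for which
\begin{equation}\label{eq:sigma}
\sigma:=\frac{2\pi}{2\mu+1}<\frac a3.
\end{equation}
Thus $\mu\ge6$. Fix also $k\ge2$, an even integer $N>m=4k$, and $L>\mu N$. Constants in this section may depend on all of these, but not on the small parameter $\delta>0$. We set
\[
w=\delta^{(N-m)/3}.
\]
We will place a copy of $Y_w$, shrunk by the factor $\delta$, at the three-cluster configuration $z^*=(0,\sigma,\dots,\sigma,3\sigma)$.

\subsection{Construction of the Coupling}

Define
\[
A(t)=\tfrac12\delta^{m-2}t^2-t^m,\quad B(t)=\delta^{m-1}wt+\frac{\delta^{2k-1}t^{2k+1}}{2k+1},\quad E(t)=-\delta^{m-2}t^2-\delta^mw^2.
\]
A comparison with~\eqref{eq:Y} shows that
\begin{equation}\label{eq:ridge}
\delta^m\,Y_w(\xi/\delta,\eta/\delta)=\bigl(A(\eta+\xi)+A(\eta-\xi)+E(\eta),\ B(\eta+\xi)-B(\eta-\xi)\bigr).
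\end{equation}
Let $p_\delta$ be the trigonometric polynomial of degree at most $\mu N$ such that $p_\delta(0)=0$ and, up to $O(t^N)$ as $t\to0$,
\begin{equation}\label{eq:jets}
\begin{aligned}
p_\delta(\sigma+t)&=-1-\tfrac2\nu B(t), & p_\delta(-\sigma-t)&=-(2\nu+1)+A(t)-B(t),\\
p_\delta(2\sigma+t)&=2\nu+1+A(t)-B(t), & p_\delta(-2\sigma-t)&=1-\tfrac2\nu B(t),\\
p_\delta(3\sigma+2t)&=\nu-E(t), & p_\delta(-3\sigma-2t)&=-\nu-E(t),\\
p_\delta(j\sigma+t)&=\nu, & p_\delta(-j\sigma-t)&=-\nu\qquad(4\le j\le\mu).
\end{aligned}
\end{equation}
These are $2\mu N+1$ Hermite conditions. They have a unique solution, because a nonzero trigonometric polynomial of degree at most $\mu N$ has at most $2\mu N$ zeros counted with multiplicity. The solution depends linearly on the data. Hence $p_\delta\to p_0$ as $\delta\to0$, where $p_0$ corresponds to $A=-t^m$ and $B=E=0$.

To control the flow on the rest of the arc, we add a large multiple of
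\[
b(t)=\sin t\,\left(\frac{\sin((2\mu+1)t/2)}{\sin(t/2)}\right)^N.
\]
This function is odd and has $b'(0)>0$. It is positive on $(0,\pi)$ except at the multiples of $\sigma$, where it vanishes to order exactly $N$. In particular, adding it does not affect~\eqref{eq:jets}.

\begin{lemma}\label{lem:b}
We have $b(t)=\sum_{l=1}^{\mu N+1}b_l\sin(lt)$ with all $b_l>0$.
\end{lemma}

\begin{proof}
Let $f^{(q)}_j$ be the Fourier coefficients of $(\sum_{|j|\le\mu}\mathrm e^{\mathrm ijt})^q$. They are even in $j$ and vanish for $|j|>\mu q$. We claim that $f^{(q)}_j>f^{(q)}_{j+1}$ for $q\ge2$ and $0\le j\le\mu q$. For $q=2$, this holds because $f_j^{(2)}=\max\{2\mu+1-|j|,0\}$. The inductive step follows from
$f^{(q+1)}_j-f^{(q+1)}_{j+1}=f^{(q)}_{|j-\mu|}-f^{(q)}_{j+\mu+1}$. Finally, $b_l=f^{(N)}_{l-1}-f^{(N)}_{l+1}$.
\end{proof}

The sets $\theta_i=\theta_j$ are invariant, and the model is symmetric under permutations. It is therefore enough to study the ordered configurations $z_j=\theta_j-\theta_1$ in the simplex
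\[
\mathcal S=\{z\colon 0=z_1\le z_2\le\dots\le z_d\le a\}.
\]
For the coupling $h$, the diameter $D=z_d$ satisfies
\[
\dot D=-\Delta_h(z),\qquad \Delta_h(z):=\sum_{j=1}^d\bigl[h(z_j)-h(z_j-D)\bigr].
\]
Note that $\Delta_h$ is linear in $h$ and that $|\Delta_h|\le d\,\|h'\|_\infty D$.

\begin{lemma}\label{lem:diam}
If $\Lambda$ is sufficiently large, then $h_0=p_0+\Lambda b$ satisfies $\Delta_{h_0}>0$ on $\mathcal S\setminus\{0,z^*\}$, and $\Delta_{h_0}\ge cD$ near $0$.
\end{lemma}

\begin{proof}
The function $\Delta_b=\sum_j[b(z_j)+b(D-z_j)]$ is nonnegative on $\mathcal S$. It vanishes only at the finitely many points whose coordinates are multiples of $\sigma$. By compactness, it suffices to work near these points.

At such a point with $D>0$, conditions~\eqref{eq:jets} give $p_0(D)-p_0(-D)=2\nu$, and hence
\[
\Delta_{p_0}=\sum_{j=2}^{d-1}\Bigl[\bigl(1+p_0(z_j)\bigr)+\bigl(1-p_0(z_j-D)\bigr)\Bigr].
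\]
Both inner parentheses are nonnegative. The first vanishes only if $z_j=\sigma$, and the second only if $D-z_j=2\sigma$. So $\Delta_{p_0}>0$ near each of these points other than $z^*$.

Near $z^*$, conditions~\eqref{eq:jets} with $B=E=0$ give $\Delta_{p_0}=O(|z-z^*|^N)$, whereas $\Delta_b\ge c|z-z^*|^N$. Near $0$, we have $|\Delta_{p_0}|\le CD$, whereas $\Delta_b\ge2b(D)\ge cD$. In both cases $\Lambda\Delta_b$ dominates for large $\Lambda$.
\end{proof}

By Lemma~\ref{lem:b}, we can fix $\Lambda$ so large that Lemma~\ref{lem:diam} holds and the sine and cosine coefficients $s_l,c_l$ of $h_0$ satisfy $|c_l|<s_l\tan\beta$ for $1\le l\le\mu N+1$. Choose $g_\delta$ of degree $L$, with zero mean, whose sine and cosine coefficients are rationals with $O(\log(1/\delta))$ bits and lie within $\delta^N$ of those of $p_\delta+\Lambda b$. For $l>\mu N+1$, take the sine coefficient positive and the cosine coefficient zero. For small $\delta$, we then have $g_\delta\in\mathcal G(L,\beta)$ and
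\begin{equation}\label{eq:hdelta}
h_\delta:=g_\delta-g_\delta(0)=p_\delta+\Lambda b+O(\delta^N),\qquad h_\delta\to h_0\ \text{ in }C^1.
\end{equation}

\subsection{The Lower Bound}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $d\ge3$, $0<a\le\pi/2$ and $0<\beta<\pi/2$, and let $\mu$ be given by~\eqref{eq:sigma}. Let $k\ge2$, let $N>4k$ be even, and let $L>\mu N$. Then, for all sufficiently small $\delta$, the closed arc of length $a$ is forward-invariant and synchronizing for the coupling $g_\delta\in\mathcal G(L,\beta)$. Moreover, $\eps(g_\delta)\to0$ as $\delta\to0$, and
\[
n_*(g_\delta)\ge c\,\eps(g_\delta)^{-\gamma},\qquad \gamma=\frac{1-1/k}{2+12k/(N-4k)},
\]
where $c>0$ does not depend on $\delta$.
\end{theorem}

\begin{proof}
\emph{Step 1: the three-cluster plane.} On the invariant plane $z_2=\dots=z_{d-1}$, introduce coordinates $(\xi,\eta)$ centered at $z^*$ by
\[
u:=z_2=\sigma+\eta+\xi,\qquad v:=z_d-z_2=2\sigma+\eta-\xi,\qquad D=3\sigma+2\eta.
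\]
Write $h=h_\delta$. Up to a common constant, the three clusters have velocities $\nu h(u)+h(D)$, $h(-u)+h(v)$ and $\nu h(-v)+h(-D)$. Therefore
\begin{align*}
2\dot\xi&=2h(-u)+2h(v)-\nu h(u)-\nu h(-v)-h(D)-h(-D),\\
2\dot\eta&=\nu h(-v)-\nu h(u)+h(-D)-h(D).
\end{align*}
Substitute~\eqref{eq:jets} and~\eqref{eq:hdelta}, and use~\eqref{eq:ridge}. With $r=|\xi|+|\eta|$, we obtain
\begin{equation}\label{eq:local}
(\dot\xi,\dot\eta)=\delta^m\,Y_w(\xi/\delta,\eta/\delta)+O(r^N+\delta^N),
\end{equation}
uniformly in $\delta$. In the variables $(x,y)=(\xi,\eta)/\delta$, the field $X=\delta^{-m}(\dot\xi,\dot\eta)$ thus equals $Y_w+O(w^3)$ on $\mathcal Q$. It satisfies the hypothesis of Lemma~\ref{lem:orbits} for small $\delta$.

For $r\le2\delta$, inequality~\eqref{eq:Ymargin} gives $|X|\ge w^2/2$. For $2\delta\le r\le r_0$, with $r_0$ small and fixed, we use $\max|\eta\pm\xi|=r$ in~\eqref{eq:local} to get
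\[
\dot\xi\le\delta^{m-2}r^2-r^m+O(r^N)\le-\tfrac12r^m.
\]
Together,
\begin{equation}\label{eq:planemargin}
|(\dot\xi,\dot\eta)|\ge\tfrac12\delta^mw^2\qquad\text{for }r\le r_0.
\end{equation}

\emph{Step 2: estimates off the plane.} Let $\lambda=z_{d-1}-z_2$ be the width of the middle cluster, which is identically zero if $d=3$. By the mean value theorem, $\dot\lambda=-\lambda\sum_jh_\delta'(\zeta_j)$ for some $\zeta_j\in[z_j-z_{d-1},z_j-z_2]$. As $z\to z^*$ and $\delta\to0$, the sum tends to
$h_0'(-\sigma)+\nu h_0'(0)+h_0'(2\sigma)=\nu h_0'(0)>0$.
We can therefore fix an open neighborhood $\mathcal U$ of $z^*$ in $\mathcal S$ such that, for small $\delta$,
\begin{equation}\label{eq:two}
\dot\lambda\le-c\lambda\ \text{ on }\mathcal U,\qquad \dot D\le-cD\ \text{ on }\mathcal S\setminus\mathcal U.
\end{equation}
The second inequality follows from Lemma~\ref{lem:diam} and $|\Delta_{h_\delta}-\Delta_{h_0}|=o(1)D$. We take $\mathcal U$ so small that $\sigma<D<a$ on it, and that $z'=(0,z_2,\dots,z_2,z_d)$ satisfies $r\le r_0$ for every $z\in\mathcal U$.

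\emph{Step 3: invariance and synchronization.} By~\eqref{eq:two}, $\dot D<0$ where $D=a$, so the arc is forward-invariant. Suppose that, along a sequence $\delta\to0$, some solution in $\mathcal S$ does not tend to $0$. Its limit set $\Omega_\delta$ is compact and invariant, and lies in $\{D\ge\sigma\}$ by~\eqref{eq:two}. A subsequence of these sets converges in the Hausdorff metric to a nonempty compact set $\Omega$ that is invariant for the coupling $h_0$.

At the points of $\Omega$ where $D$ is largest or smallest, $\Delta_{h_0}=0$. These points equal $z^*$ by Lemma~\ref{lem:diam}. So $D$ is constant on $\Omega$, and $\Omega=\{z^*\}$. Hence $\Omega_\delta\subset\mathcal U$ for some arbitrarily small $\delta$. At a maximum of $\lambda$ on $\Omega_\delta$ we have $\dot\lambda=0$, so~\eqref{eq:two} forces $\lambda=0$ on $\Omega_\delta$. Thus $\Omega_\delta$ is a compact invariant subset of the convex planar region $r\le r_0$. By the Poincar\'e--Bendixson theorem, and because a periodic orbit encloses an equilibrium, this region contains an equilibrium. This contradicts~\eqref{eq:planemargin}.

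\emph{Step 4: the margin.} On $\mathcal S\setminus\mathcal U$, inequality~\eqref{eq:two} gives $|\bF|\ge cD$. On $\mathcal U$, we have both $|\bF(z)|\ge c\lambda$ and $|\bF(z)|\ge|\bF(z')|-C\lambda$. Hence $|\bF(z)|\ge c|\bF(z')|\ge c\delta^mw^2$ by~\eqref{eq:planemargin}. Also $|\bF(z^*)|\le C\delta^mw^2$ by~\eqref{eq:local}, and $g_\delta'(0)\to h_0'(0)>0$. Therefore
\begin{equation}\label{eq:epsdelta}
c\,\delta^mw^2\le\eps(g_\delta)\le C\,\delta^mw^2,\qquad \delta^mw^2=w^{2+12k/(N-4k)}.
\end{equation}

\emph{Step 5: the degree.} Let $V$ be a certificate of degree at most $n$. On the plane of Step~1, $\varphi_1=-3\sigma-2\eta$ and $\varphi_j=-2\sigma-\eta+\xi$ for $2\le j\le d-1$. The restriction of $V$ is thus a trigonometric polynomial in $(\xi,\eta)=(\delta x,\delta y)$ of degree at most $dn$. For small $\delta$, the square $\delta\mathcal Q$ lies in $\mathcal H\setminus\{\boldsymbol0\}$, so the restriction has negative derivative along $X$ on $\mathcal Q$. Lemma~\ref{lem:planar} gives $dn\ge c\,w^{-1+1/k}$, and~\eqref{eq:epsdelta} completes the proof.
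\end{proof}

\begin{corollary}\label{cor:bits}
Fix $d\ge3$, $a$, $\beta$ and $L>10\mu$. For every sufficiently large $M$, there is a coupling in $\mathcal G(L,\beta)$, with rational sine and cosine coefficients of at most $M$ bits, for which the arc is synchronizing and every certificate has degree at least $2^{cM}$. The Gram matrix $G_V$ of~\cite{source} then has at least $2^{cM}$ rows.
\end{corollary}

\begin{proof}
Take $k=2$, $N=10$ and $\delta=2^{-c'M}$ with $c'$ small. Step~5 gives $n_*(g_\delta)\ge c\,\delta^{-1/3}$. The matrix $G_V$ has $\prod_j(n_v(j)+1)>n_*(g_\delta)$ rows.
\end{proof}

\section{Certificates for Three Oscillators}\label{sec:upper}

Now let $d=3$, and let $g\in C^2(\mathbb T)$ satisfy $g'(0)=1$, $\|g''\|_\infty\le\kappa$ and $\eps(g)>0$. Constants in this section depend only on $\kappa$. We put $\eps=\min\{\eps(g),\eps_0\}$, where $\eps_0$ is a sufficiently small constant.

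Identify the $\bphi$-plane with $\{z\in\mathbb R^3\colon z_1+z_2+z_3=0\}$ through $\varphi_i=z_i-z_3$, and use the Euclidean norm of the latter. Permutations of the oscillators then act by isometries. They preserve the hexagon $\mathcal H$ and commute with the phase-difference field, which we denote by $X$. We have
\[
\|X\|_{C^2}\le C,\qquad X(z)=-3z+O(|z|^2),\qquad |X(z)|\ge c\,\eps|z|\ \text{ on }\mathcal H.
\]
Fix a constant $r\in(0,1/2)$ such that $z\cdot X(z)\le-|z|^2$ for $|z|\le2r$. Put
\[
\mathcal H_r=\{z\in\mathcal H\colon|z|\ge r\},\qquad \rho=c_1\sqrt\eps,
\]
where $c_1$ is a small constant, and in particular $\rho\le r/8$. For $|z|\ge r/2$, define
\[
\mathcal C(z)=\conv\{X(y)+e\colon\ y\in\mathcal H,\ |y-z|\le2\rho,\ |e|\le\rho^2\},
\]
and set $\mathcal C(z)=\emptyset$ for $|z|<r/2$. By a \emph{path} we mean a continuous curve made of finitely many affine pieces, of positive total duration. A path is \emph{admissible} if, at each of its points $z$, its one-sided velocities belong to $\mathcal C(z)$.

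The next lemma is the source of the exponent $1/2$. The direction of $X$ may turn sharply over distances of order $\eps$, but $X$ is affine up to an error $O(\rho^2)$ on discs of radius $2\rho$.

\begin{lemma}\label{lem:noloop}
If $c_1$ is sufficiently small, there is no closed admissible path.
\end{lemma}

\begin{proof}
First, $0\notin\mathcal C(z)$. Indeed, take a convex combination $\sum_i t_i(X(y_i)+e_i)$ and put $\bar y=\sum_it_iy_i$. Then $\bar y\in\mathcal H$ and $|\bar y|\ge r/4$, so $|X(\bar y)|\ge c\,\eps$. The linear terms of the Taylor expansion at $\bar y$ cancel, so the combination equals $X(\bar y)+O(\rho^2)$. This is nonzero for small $c_1$.

Suppose that a closed admissible path exists. Sort the coordinates of each of its points in increasing order. The sorting map is continuous and coincides with a permutation on each of six sectors, and $\mathcal C$ commutes with permutations. We thus obtain a closed admissible path in the convex set $\Sigma=\{z_1\le z_2\le z_3\}\setminus\{0\}$.

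Since $\mathcal C(z)$ is convex and omits $0$, the velocities at a point $z$ are nonzero and no two have opposite directions. The path is therefore locally injective, and its first self-intersection cuts out a simple closed admissible polygon $\Gamma\subset\Sigma$. Follow the velocity along $\Gamma$, interpolating linearly at the vertices. By the theorem of turning tangents~\cite[Sect.~4-5]{docarmo}, the resulting loop has winding number $\pm1$ about $0$.

Let $\Pi$ be the nearest-point projection onto $\mathcal H$. For $z\in\Gamma$, the set $\mathcal C(z)$ is nonempty, so $X(\Pi z)\in\mathcal C(z)$. A linear homotopy inside the sets $\mathcal C(z)$ shows that $X\circ\Pi$ also has winding number $\pm1$ along $\Gamma$. But $X\circ\Pi$ is continuous and has no zero in the convex set $\Sigma$, so this winding number is $0$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:time}
There is a measurable function $T$, with $0\le T\le C\eps^{-2}$ and vanishing outside the $\rho$-neighborhood of $\mathcal H$, such that
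\begin{equation}\label{eq:time}
T(z+tX(y))\le T(z)-t
\end{equation}
whenever $y\in\mathcal H_r$, $t>0$, and both $z$ and $z+tX(y)$ lie in $B(y,\rho)$.
\end{lemma}

\begin{proof}
Call a path \emph{guided} if each of its closed pieces lies in a disc $B(y,\rho)$ with $y\in\mathcal H_r$ and has velocity $X(y)$. Let $T(z)$ be the supremum of the durations of guided paths starting at $z$, and $0$ if there are none. Small translates of a guided path are guided, so $T$ is lower semicontinuous. Concatenation gives~\eqref{eq:time}, and the claim about the support is clear.

Suppose that a guided path $\zeta$ satisfies $|\zeta(j)-\zeta(i)|\le\rho^2$ at integer times $i<j$. Then
\[
t\mapsto\zeta(t)-\frac{t-i}{j-i}\bigl(\zeta(j)-\zeta(i)\bigr),\qquad i\le t\le j,
\]
is a closed admissible path, contrary to Lemma~\ref{lem:noloop}. The points $\zeta(0),\zeta(1),\dots$ are therefore $\rho^2$-separated in a bounded planar set. Hence $T\le C\rho^{-4}\le C\eps^{-2}$.
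\end{proof}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $d=3$ and $0<a\le\pi/2$. Let $g\in C^2(\mathbb T)$ satisfy $g'(0)>0$, $\|g''\|_\infty\le\kappa\,g'(0)$ and $\eps(g)>0$. Then
\[
n_*(g)\le C\,\eps(g)^{-1/2}\log\bigl(2+1/\eps(g)\bigr),
\]
where $C$ depends only on $\kappa$. For $g\in\mathcal G(L,\beta)$, one may take $\kappa=L/\cos\beta$.
\end{theorem}

\begin{proof}
The last assertion is~\eqref{eq:kappa}. Rescale time so that $g'(0)=1$. Since $\eps(g)\le3$, it suffices to find a certificate of degree $O(\eps^{-1/2}\log(1/\eps))$. The support of $T$ lies in $\{|\varphi_1|,|\varphi_2|<\pi\}$, so we regard $T$ as a function on $\mathbb T^2$.

\emph{Step 1: decrease away from the origin.} For odd $q$, let $f(t)=\sin(qt/2)/(q\sin(t/2))$. This trigonometric polynomial has degree $(q-1)/2$ and satisfies $f(0)=1$, $|f'|\le q$, and $|f(t)|\le\min\{1,\pi/(q|t|)\}$ for $|t|\le\pi$. Choose $q$ with $1/\rho\le q\le C/\rho$ such that $|f(\varphi_1)f(\varphi_2)|\le1/2$ on $\mathbb T^2\setminus B(0,\rho/4)$. Put $j=\lceil3\log(1/\eps)\rceil$ and $n=jq$, and consider the Jackson-type kernel
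\[
\mathcal K=Z^{-1}\bigl(f(\varphi_1)f(\varphi_2)\bigr)^{2j},\qquad \int_{\mathbb T^2}\mathcal K=1.
\]
It is nonnegative and has degree at most $n$. The function $Z\mathcal K$ equals $1$ at the origin and has gradient $O(n)$, so $Z\ge cn^{-2}$.

Take a smooth cutoff $0\le\psi\le1$ that equals $1$ on $B(0,\rho/4)$, is supported in $B(0,\rho/2)$, and has gradient $O(1/\rho)$. Then $\|(1-\psi)\mathcal K\|_{C^1}\le Cn^34^{-j}$. For $y\in\mathcal H_r$ and small $t>0$, inequality~\eqref{eq:time} gives
\[
(T*\psi\mathcal K)(y+tX(y))\le(T*\psi\mathcal K)(y)-t\int\psi\mathcal K.
\]
Hence the derivative of $T*\mathcal K$ along $X$ is at most $-1+C\eps^{-2}n^34^{-j}$ on $\mathcal H_r$. This is at most $-1/2$ when $\eps_0$ is small, because $4^{-j}\le\eps^4$ and $n\le C\eps^{-1/2}\log(1/\eps)$.

Let $V_1$ be the average of $T*\mathcal K$ over the six permutations. A permutation rearranges the triple $(k_1,k_2,-k_1-k_2)$ attached to a frequency $(k_1,k_2)$, so $V_1$ has degree at most $2n$. By symmetry and Bernstein's inequality,
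\[
\dot V_1\le-\tfrac12\ \text{ on }\mathcal H_r,\qquad \|V_1\|_{C^2}\le Cn^2\eps^{-2}\le Cn^6.
\]

\emph{Step 2: correction at the origin.} A permutation-invariant $C^2$ function $\Phi$ has zero gradient at the origin, so $|\dot\Phi|\le C\|\Phi\|_{C^2}|z|^2$ on $\mathcal H$. In particular, $|\dot V_1|\le C_1n^6|z|^2$ for some constant $C_1$.

Fix a smooth nondecreasing function $\chi$ with $\chi'=1$ on $[0,r^2]$ and $\chi=0$ on $[4r^2,\infty)$, and regard $U=\chi(|z|^2)$ as a function on $\mathbb T^2$. Then $\dot U\le0$ everywhere, and $\dot U\le-2|z|^2$ for $|z|\le r$. Let $U_n$ be the partial Fourier sum of $U$ of degree $n$, averaged over the permutations. Since $U$ is smooth, $\|U-U_n\|_{C^2}\le Cn^{-7}$, and so $|\dot U-\dot U_n|\le Cn^{-7}|z|^2$ on $\mathcal H$.

The trigonometric polynomial $V=V_1+C_1n^6U_n$ has degree at most $2n$. On $\mathcal H$, it satisfies
\[
\dot V\le C_1n^6(-1+Cn^{-7})|z|^2\ \text{ for }|z|\le r,\qquad \dot V\le-\tfrac12+Cn^{-1}\ \text{ for }|z|\ge r.
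\]
For small $\eps_0$ the number $n$ is large, and $V$ is a certificate.
\end{proof}

\begin{corollary}[Optimal exponent]\label{cor:exponent}
Let $d=3$, and fix $0<a\le\pi/2$ and $0<\beta<\pi/2$. Let $\gamma_*(L)$ be the infimum of all $\gamma\ge0$ such that $n_*(g)\,\eps(g)^\gamma$ is bounded over the couplings $g\in\mathcal G(L,\beta)$ for which the arc is synchronizing. Then, with $C$ depending only on $a$,
\[
\frac12-\frac{C}{\sqrt L}\le\gamma_*(L)\le\frac12.
\]
\end{corollary}

\begin{proof}
A synchronizing arc has positive margin, so Theorem~\ref{thm:upper} gives the upper bound. For the lower bound we may assume that $L$ is large. Apply Theorem~\ref{thm:lower} with $N$ the largest even integer below $L/\mu$ and $k=\lfloor\sqrt N\rfloor$.
\end{proof}

\section{Examples}\label{sec:example}

The first example gives concrete parameters in Theorem~\ref{thm:lower}. The second shows that its hypotheses $d\ge3$ and $\beta>0$ cannot be dropped.

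\begin{example}
Let $d=3$ and $a=\pi/2$, as in~\cite[Example~1]{source}. Then $\mu=6$ and $z^*=(0,2\pi/13,6\pi/13)$. With $k=2$, $N=10$ and $L=61$, the margin of $g_\delta$ has order $\delta^{28/3}$, and every certificate has degree at least $c\,\delta^{-1/3}$. Thus $\gamma=1/28$. A certificate does exist for each small $\delta$, by Theorem~\ref{thm:upper}. With $k=10$, $N=1240$ and $L=7441$, the exponent is $\gamma=3/7$.
\end{example}

\begin{example}
Suppose that $\eps(g)>0$. If $d=2$, then $\varphi\dot\varphi<0$ for $0<|\varphi|\le a$, so $V=-\cos\varphi$ is a certificate of degree one. If $d$ is arbitrary and all $\beta_l=0$, the usual potential
\[
V=-\sum_{i<j}\sum_{l=1}^L\frac{\alpha_l}{l}\cos\bigl(l(\theta_i-\theta_j)\bigr)
\]
satisfies $\dot V=-\sum_i(\dot\theta_i-\omega)^2$. It is a certificate of degree $L$, however small the margin is.
\end{example}

\section{Concluding Remarks}\label{sec:conc}

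For three oscillators on an invariant closed arc of length at most $\pi/2$, trigonometric certificates detect synchronization whenever it holds. Their degree, however, cannot be bounded in terms of the number of harmonics and the size of the phase lags. In the worst case it grows as a power of the inverse margin, and the best exponent valid for all $L$ is $1/2$. The lower bound holds for every larger number of oscillators as well, and it does not depend on how the decrease condition is encoded in an SDP.

Theorem~\ref{thm:upper} bounds the degree of $V$ only, not that of the sum-of-squares multipliers which verify its decrease. We have not determined $\gamma_*(L)$ for a fixed large $L$, the least $L$ for which the degree is unbounded, or whether the logarithm in Theorem~\ref{thm:upper} is needed. The proof of Lemma~\ref{lem:noloop} is planar, so it gives no upper bound for four or more oscillators.

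\end{document}
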